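# A Direct Proof of the Kolmogorov Hierarchy of Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Balcázar, Gavaldà, Siegelmann and Sontag showed that recurrent neural nets working in polynomial time accept more languages as the Kolmogorov complexity of their weights grows. We prove this by counting, with no simulation between nets and Turing machines. The separating language is accepted in time $n+2$ by six neurons. The proof needs less regularity of the complexity bound than the original argument tacitly uses, and we show that some regularity is indispensable. An appendix gives short proofs of the real-time simulation and the tally oracle characterization from the same paper.

## 1 Introduction

The power of a linear saturated recurrent net depends on the numbers allowed as weights. Siegelmann and Sontag proved that polynomial time yields P for rational weights [7] and P/poly for real weights [6]. Balcázar, Gavaldà, Siegelmann and Sontag [1, Theorem 7] found a proper hierarchy in between, graded by the time-bounded Kolmogorov complexity of the weights. This hierarchy theorem, developed further in [2], is our subject.

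The proof in [1] transfers the question to Turing machines. It extends the neural simulation of Turing machines to nets with oracles, and replaces the oracle by a subnet that retrieves digits of a weight. In the other direction, it merges the weights into one tally oracle and simulates the net with truncated arithmetic. It then separates the resulting oracle classes. Cabessa and Strozecki [4] reproved the hierarchy with a general diagonalization for advice classes. Their proof also rests on simulations in both directions.

We show that neither simulation is needed. To separate two levels it suffices to use a language in which a word of length $n$ is accepted when the $n$th digit of a weight is nonzero. A net accepts such a language by shifting the weight once per input symbol. To defeat the nets with simpler weights we only need to count their possible behaviors, and the Lipschitz continuity of the activation function bounds this number.

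The ingredients have a history. Cantor encodings and the continuity estimate come from [6, 7], and our digit shifter adapts two neurons of [1, Lemma 8.5]. Padding hard blocks with zeros is used in [1]. Diagonalizing against short advice is a standard technique, applied to this problem in [4]. Our contribution is the direct argument that removes the machine model. Everything it uses is proved below.

One point about the statement needs care. As printed in [1], it allows an arbitrary complexity bound $s$. Its proof, however, rebuilds a sequence from blocks of lengths $s(1)/2,s(2)/2,\ldots$ without being told these lengths, and so treats $s$ as computable and nondecreasing. We assume only that $s$ lies above *some* computable, nondecreasing, unbounded function, however slow. Without any such condition the statement is false, as Appendix 4 shows.

The equivalence with Turing machines has its own interest. Appendix 5 recovers it from a short construction for real-time simulation. The hierarchy proof uses neither appendix.

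## 2 Preliminaries

### 2.1 Structural Complexity

Sequences are infinite and binary, and $\alpha_{1:n}$ denotes the first $n$ bits of $\alpha$. Bounding functions take nonnegative integer values.

Fix a universal machine $U$ that simulates any other machine with a constant increase in program length and polynomial slowdown. A *description* of a word $w$ is a word $d$ with $U(d,|w|)=w$.

**Definition 2.1** A sequence $\alpha$ is in $K[f,\mathrm{poly}]$ if, for some polynomial $q$ and all large $n$, the word $\alpha_{1:n}$ has a description of length at most $f(n)$ on which $U$ takes at most $q(n)$ steps. For a class $\mathcal F$ of functions, $K[\mathcal F,\mathrm{poly}]$ is the union of these sets over $f\in\mathcal F$. □

Finitely many $n$ are disregarded here, as they are in the proof in [1]. A sequence represents the real number

$$\delta(\alpha)=\sum_{i\ge1}2\alpha_i3^{-i}\in[0,1].$$

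### 2.2 Neural Networks

We use the model of [1]. A net has finitely many neurons, whose states start at $x(1)=0$ and evolve by

$$x^+=\sigma(Ax+Bu+c).$$

Here $x^+(t)=x(t+1)$, and $\sigma(y)=\max(0,\min(1,y))$ acts on each coordinate. The entries of $A,B,c$ are the *weights*. We require $c\le0$, so that the zero state is at rest under zero input.

A nonempty word of length $n$ is presented on two lines $u=(D,V)$. At times $1,\ldots,n$ the line $D$ carries its bits and $V=1$. Afterwards both lines are zero. There are two output neurons, $O_d$ and $O_v$. The word is *classified at time* $\tau$ if $O_v(\tau)=1$, $O_d(\tau)\in\{0,1\}$, and both outputs vanish at all other times. It is accepted if $O_d(\tau)=1$. The net *runs in time* $T$ if it classifies every word of length $n$ by time $T(n)$.

**Definition 2.2** $\mathcal L(\mathcal F)$ is the class of languages accepted in polynomial time by nets whose weights lie in $\mathbb Q\cup\delta(K[\mathcal F,\mathrm{poly}])$. □

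## 3 Nonuniform Classes

### 3.1 Kolmogorov Weights: The Hierarchy

Say that $s$ *grows effectively* if there is a computable, nondecreasing, unbounded function $h$ with $s(n)\ge h(n)$ for all large $n$. The function $s$ itself need be neither computable nor monotone.

**Theorem 1** *Let $\mathcal F,\mathcal G$ be classes of functions. Suppose that some $s\in\mathcal G$ grows effectively, is $o(n)$, and satisfies $r(p(n))=o(s(n))$ for all $r\in\mathcal F$ and all polynomials $p$. Then*

$$\mathcal L(\mathcal F)\subsetneq\mathcal L(\mathcal G).$$

*The difference contains a language accepted in time $n+2$ by a net of six neurons.*

For a sequence $\alpha$, put $L_\alpha=\{a\in\{0,1\}^+\mid\alpha_{|a|}=1\}$.

**Lemma 3.1** $L_\alpha$ is accepted in time $n+2$ by a net of six neurons in which one weight is $\delta(\alpha)$ and the others are integers.

*Proof.* With $y$ abbreviating $w+3z-2b$, take

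$$
\begin{aligned}
v^+&=\sigma(V), & w^+&=\sigma(\delta(\alpha)V-v),\\
z^+&=\sigma(y), & b^+&=\sigma(3y-1),\\
O_v^+&=\sigma(v-V),\qquad & O_d^+&=\sigma(3y+2(v-V)-3).
\end{aligned}
$$

The numbers $\omega_t=\delta(\alpha_t\alpha_{t+1}\cdots)$ satisfy $\sigma(3\omega_t-1)=\alpha_t$ and $3\omega_t-2\alpha_t=\omega_{t+1}$. Neuron $w$ holds $\omega_1$ at time 2 and zero at all other times. By induction, $y(t+1)=\omega_t$ and $b(t+2)=\alpha_t$ for all $t\ge1$.

At time $n+1$ we have $v-V=1$, so the next outputs are $O_v=1$ and $O_d=\alpha_n$. At any other time $v-V\le0$ and $y\le1$, so the next outputs are zero. ∎

A *skeleton* is a rational net with some weights left blank, together with a polynomial $T$ with natural coefficients. There are countably many skeletons. An *instance* fills each blank with a number $\delta(\beta)$, and these $\beta$ are called its sequences. The instance is *proper* if it runs in time $T$.

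**Lemma 3.2** Each skeleton has a polynomial $p$ with the following property. For $m\ge2$, proper instances whose corresponding sequences agree in the first $p(m)$ bits accept the same words of length at most $2m$.

*Proof.* Let there be $N$ neurons, and let $W\ge1$ bound the absolute values of the rational weights. If the sequences of two instances agree in the first $P$ bits, their weights differ by at most $3^{-P}$. Run both on the same input, and let $\varepsilon(t)$ be the largest difference between corresponding states at time $t$. States and inputs lie in $[0,1]$ and $\sigma$ is 1-Lipschitz, so

$$\varepsilon(t+1)\le NW\varepsilon(t)+(N+3)3^{-P}.$$

Since $\varepsilon(1)=0$, the constant $C=NW+N+3$ satisfies

$$\varepsilon(t)\le C^t3^{-P}.\tag{1}$$

Choose $p(m)$ to be a power of $m$ with $C^{T(2m)}<3^{p(m)}$ for $m\ge2$. With $P=p(m)$, the outputs up to time $T(2m)$ differ by less than 1. Being binary, they are equal. ∎

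*Proof of Theorem 1.* The inclusion holds because $r=o(s)$ for each $r\in\mathcal F$. By Lemma 3.1, it remains to find $\alpha\in K[s,\mathrm{poly}]$ with $L_\alpha\notin\mathcal L(\mathcal F)$. This sequence will be zero except for widely spaced blocks.

We first fix positions that have short names. Let $h$ witness the effective growth of $s$. Consider a program that, given $j$, finds the least $n\ge j$ with $h(n)\ge j$ and then runs for at least $n$ more steps. Let $\pi(j)$ be its running time. Then $\pi(j)\ge j$, and $\pi(j)$ can be computed in time polynomial in its value. Moreover, for large $j$ we have $s(n)\ge j$ whenever $n\ge\pi(j)$.

*Construction.* List the skeletons so that each occurs infinitely often. At stage $i$, let the $i$th skeleton have $k-1$ blanks, and let $p$ be its polynomial from Lemma 3.2. For an integer $j$, put

$$n=\pi(j),\qquad m=\text{a point where $s$ is least on }[n,\infty),\qquad \ell=\lfloor s(m)/4\rfloor .$$

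Take $j\ge4i$ so large that $n$ lies beyond all earlier blocks and

$$j\le s(m)\le m,\qquad c_i+2\log_2 j\le j/2.\tag{2}$$

Here $c_i$ is a coding overhead, specified below, that depends only on the earlier stages. Note that $n+\ell\le2m$.

Call a proper instance of the skeleton *cheap* if, for each of its sequences, the prefix of length $p(m)$ has a description shorter than $\lfloor\ell/k\rfloor$. There are at most $2^{\ell(k-1)/k}<2^\ell$ tuples of such descriptions. By Lemma 3.2, the tuple determines the answers of the instance on the $\ell$ words $0^{n+1},\ldots,0^{n+\ell}$. Hence some $\gamma_i\in\{0,1\}^\ell$ is the list of answers of no cheap instance. Write $\gamma_i$ in positions $n+1,\ldots,n+\ell$ of $\alpha$, and record $j_i=j$.

*The language is outside $\mathcal L(\mathcal F)$.* Otherwise $L_\alpha$ is accepted by a proper instance of some skeleton, with all its sequences in $K[\mathcal F,\mathrm{poly}]$. Along the stages devoted to this skeleton, $k$ and $p$ are fixed, while $m$ and $s(m)$ tend to infinity. For each of the finitely many sequences, the prefix of length $p(m)$ has a description of length at most $r(p(m))=o(s(m))$, for a fixed $r\in\mathcal F$. Since $\lfloor\ell/k\rfloor\sim s(m)/(4k)$, the instance is cheap at some such stage $i$. But its list of answers at that stage is $\gamma_i$, a contradiction.

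*The sequence is in $K[s,\mathrm{poly}]$.* Let $\pi(j_i)<n'\le\pi(j_{i+1})$. To print $\alpha_{1:n'}$ given $n'$, a fixed decoder needs only the list

$$j_1,\gamma_1,\ldots,j_i,\gamma_i.$$

Write the items in binary, doubling each bit and ending each item with $01$. With $m,\ell$ as at stage $i$, this gives a description of length at most $c_i+2\log_2j_i+2\ell$. The term $c_i$ accounts for the decoder, the earlier items and a constant number of further bits. By (2), the length is at most

$$j_i/2+s(m)/2\le s(m)\le s(n').$$

The decoder computes $\pi(j_1),\ldots,\pi(j_i)$, all smaller than $n'$, and puts the blocks in place. This takes time polynomial in $n'$. ∎

For example, the classes $\mathcal L(O(\log^k n))$, $k=0,1,2,\ldots$, increase strictly.

**Remark 3.3** The lists above are prefixes of a single infinite string. Given its first $s(n')$ bits, the decoder can ignore an incomplete last pair and abandon any computation of $\pi(j)$ after $n'$ steps. So the theorem also holds if all descriptions of a weight are required to be prefixes of one sequence.

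### 3.2 Relation to Turing Machines

For completeness we state two companion results of [1], proved in Appendix 5. In the first, a *machine* has finitely many work tapes, initially blank, receives a vector of input bits at each step, and displays two output bits determined by its state. In its initial state it displays zeros, and does nothing if the input vector is zero.

**Theorem 2** *Every machine is simulated by a rational net, one step for each step, with the output delayed by one time unit. While the machine has used at most $S\ge1$ cells, the states of the net have $O(S)$ binary digits.*

A set of sequences is *closed under mixing* if it contains the bitwise interleaving of any finite list of its members.

**Theorem 3** *Let $X$ be a nonempty set of sequences closed under mixing, and let $T(n)\ge n$ be time-constructible. For $L\subseteq\{0,1\}^+$ the following are equivalent:*

1. *$L$ is accepted in time polynomial in $T$ by a Turing machine with a tally oracle whose characteristic sequence is in $X$;*
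2. *$L$ is accepted in time polynomial in $T$ by a net with weights in $\mathbb Q\cup\delta(X)$.*

## References

[1] Balcázar J.L., R. Gavaldà, H.T. Siegelmann, and E.D. Sontag, "Some structural complexity aspects of neural computation", Report LSI-92-32-R, Universitat Politècnica de Catalunya; also in *Proc. 8th Structure in Complexity Theory Conference*, 1993.

[2] Balcázar J.L., R. Gavaldà, and H.T. Siegelmann, "Computational power of neural networks: a characterization in terms of Kolmogorov complexity", *IEEE Trans. Information Theory* 43, 1997, 1175–1183.

[3] Bienvenu L., R. Downey, W. Merkle, and A. Nies, "Solovay functions and their applications in algorithmic randomness", arXiv:1603.08351.

[4] Cabessa J. and Y. Strozecki, "Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks", arXiv:2309.17032, 2023.

[5] Csima B.F. and A. Montalbán, "A minimal pair of K-degrees", *Proc. A.M.S.* 134, 2006, 1499–1502.

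[6] Siegelmann H.T. and E.D. Sontag, "Analog computation via neural networks", *Theoretical Computer Science* 131, 1994, 331–360.

[7] Siegelmann H.T. and E.D. Sontag, "On the computational power of neural nets", *Journal of Computer and System Sciences* 50, 1995, 132–150.

## 4 Appendix: Very Slow Bounds

We show that effective growth cannot simply be deleted from Theorem 1. The argument adapts the gap theorem of Csima and Montalbán [5] to our complexity measure; see [3] for related results.

**Lemma 4.1** There is a nondecreasing unbounded function $s=O(\log n)$ with $K[s,\mathrm{poly}]\subseteq K[O(1),\mathrm{poly}]$.

*Proof.* For $c\ge1$, call a word or sequence *$c$-simple* if each of its prefixes, of length $n\ge1$, has a description of length at most $c$ on which $U$ takes at most $cn^c$ steps. Fewer than $2^{c+1}$ words of each length are $c$-simple. Hence the set $P_c$ of $c$-simple sequences is finite. Also $P_c\subseteq P_{c+1}$.

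Choose $m_1<m_2<\cdots$ so that distinct members of $P_{c+1}$ differ within their first $m_c$ bits. By König's lemma, a word of length $m_c$ that begins no member of $P_c$ has only finitely many $c$-simple extensions. We can therefore choose increasing $n_c\ge\max(m_c,2^c)$ so that every $c$-simple word of length $n_c$ shares its first $m_c$ bits with a member of $P_c$. Put

$$s(n)=\min\{c\mid n\le n_c\}.$$

This function is nondecreasing, unbounded and $O(\log n)$.

Let $\alpha\in K[s,\mathrm{poly}]$. For all large $c$ the word $\alpha_{1:n_c}$ is $c$-simple, since a large $c$ covers both the polynomial time bound and the finitely many exceptional prefixes. So $\alpha$ shares its first $m_c$ bits with some $\beta^c\in P_c$. Now $\beta^c$ and $\beta^{c+1}$ lie in $P_{c+1}$ and agree in the first $m_c$ bits, so they are equal. Thus $\beta^c$ is eventually constant, and its final value is $\alpha$. Hence $\alpha$ is $c$-simple for some $c$. ∎

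Take $\mathcal F$ to be the positive constant functions and $\mathcal G=\mathcal F\cup\{s\}$. Every hypothesis of Theorem 1 other than effective growth holds, yet $\mathcal L(\mathcal F)=\mathcal L(\mathcal G)$.

## 5 Appendix: Real-Time Simulation and Tally Oracles

### 5.1 Proof of Theorem 2

The construction in [1] keeps four candidate values for each stack and combines their readings through a polynomial expansion with large inhibitory values. We instead read all the relevant symbols with one linear form. The gating of a value by $\sigma$ and the final absorption of a linear layer are as in [1, 7]. We do not try to minimize the number of neurons.

Let the tape alphabet be $\{0,\ldots,g-1\}$, where $g$ is a power of two and $0$ is the blank. Each tape consists of a scanned cell and two half-tapes. Let there be $k$ half-tapes in all, and put $R=2g^k$. Read the $i$th half-tape outward from the head as the base $R$ expansion of a number $q_i\in[0,1]$, and call its first digit $d_i$.

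Encode the state and the scanned symbols by a binary vector $e$ that is initially zero and includes the two output bits. The configuration $y=(e,q_1,\ldots,q_k)$ starts at zero. Write $v=(e,u)$, where $u$ is the current input.

A step leaves a half-tape alone, pushes a symbol $a$ onto it, or pops it. Thus

$$q_i^+=\lambda_iq_i+\mu_i,\qquad(\lambda_i,\mu_i)=(1,0),\ \ (1/R,\,a/R)\ \text{ or }\ (R,-d_i).$$

The factor $\lambda_i$ depends only on $v$. Both $e^+$ and $\mu_i$ are functions of the integer

$$m=\sum_{i=1}^kg^{i-1}d_i+\sum_jg^{k+j-1}v_j,$$

and they vanish when $m=0$.

Let $z$ be the linear form obtained from $m$ by replacing each $d_i$ with $Rq_i$. Since $0\le Rq_i-d_i\le(g-1)/(R-1)$, we have $m\le z\le m+1/2$. So for an integer $l$, the value $\sigma(2z-2l+1)$ is 1 if $m\ge l$ and 0 otherwise. If $M$ bounds the possible values of $m$, every function $\varphi$ on $\{0,\ldots,M\}$ with $\varphi(0)=0$ therefore satisfies

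$$\varphi(m)=\sum_{l=1}^{M}\bigl(\varphi(l)-\varphi(l-1)\bigr)\,\sigma(2z-2l+1).\tag{3}$$

This expresses $e^+$ and each $\mu_i$, after assigning the value zero to unused arguments.

For a fixed binary vector $f$, the Hamming distance $H_f(v)$ from $f$ to $v$ is an affine function of $v$. Summing over the possible values $f$ of $v$ gives

$$\lambda_i(v)\,q_i=\sum_f\lambda_i(f)\,\sigma\bigl(q_i-H_f(v)\bigr).\tag{4}$$

Together, (3) and (4) say that $y^+=E\,\sigma(Ay+Bu+c)$, with dyadic rational coefficients and $c\le0$. The net

$$x^+=\sigma(AEx+Bu+c)$$

then satisfies $Ex(t)=y(t)$ for all $t$, by induction. Two further neurons copy the output bits from $Ex$. Every neuron holds $0$, $1$ or a previous value of some $q_i$, which gives the precision bound. ∎

### 5.2 Proof of Theorem 3

In each direction, let $T'=aT^a$ bound the given running time, for an integer $a\ge1$.

*1 implies 2.* Let $\alpha\in X$ be the characteristic sequence of the oracle. Neuron $b$ of Lemma 3.1 emits $\alpha_1,\alpha_2,\ldots$ from time 3 on. Consider a machine with input lines $(D,V,b)$. It stores the input word and computes $T'(n)$, all the while copying the stream $b$ onto a separate tape. Once it knows $T'(n)$ and has stored more than that many bits, it stops copying. It then runs the oracle machine, answering queries from this tape, and displays the result for one step. This takes time polynomial in $T$. Apply Theorem 2, and connect the third input line to neuron $b$.

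*2 implies 1.* Regard the net as an instance of a skeleton, with sequences in $X$. Use their interleaving as the oracle, or any member of $X$ if there are no blanks. Choose $P=O(T'(n))$ with $C^{T'(n)}3^{-P}<1/2$, where $C$ is as in (1). Fetch the first $P$ bits of each sequence and replace the remaining bits by zeros.

The resulting weights are rational, with a common denominator $\Delta=2^{O(P)}$. The states at time $t$ are multiples of $\Delta^{-t}$ in $[0,1]$, so $T'(n)$ steps can be computed exactly in time polynomial in $T$. Estimate (1) holds for all instances, proper or not. Hence rounding the computed outputs recovers the outputs of the original net. ∎
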